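\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{|\mathrm{OPT}|}
\newcommand{\smartstart}{\textsc{SmartStart}}
\newcommand{\ssop}{\textsc{SSOP}}
\newcommand{\switch}{\textsc{Switch}}
\newcommand{\follow}{\textsc{Follow}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Online TSP below ratio 2 in polynomial time\\ with a few predicted bits per request}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online traveling salesman problem (OLTSP), a server must visit requests that appear over time in a metric space and get back to its origin as early as possible. Liang, Li, Liao and Stein added binary online predictions to the \smartstart\ algorithm. In polynomial time their robustness is at best $2.6514$. Their consistency exceeds $2$, and tends to $2$ only as the robustness tends to infinity.

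We improve both bounds at once, using a constant number of predicted bits per request. We give deterministic polynomial-time algorithms for general metrics whose consistency and robustness are, for example, $(2+\varepsilon,\,2.5)$, $(1.97,\,2.6)$ and $(1.5+\varepsilon,\,3)$. They use $O(\log(1/\varepsilon))$ bits per request and do not know the number of requests. No algorithm with online predictions has consistency below $1.5$, whatever its running time and number of bits. One ingredient is a code with $O(\log(1/\varepsilon))$ bits per point from which a $(1+\varepsilon)$-approximate metric TSP path can be recovered in polynomial time.
\end{abstract}

\section{Introduction}

A vehicle that serves customers on demand faces two difficulties. Future orders are unknown, and even for the known orders a shortest route is hard to compute. A learned predictor may help with both, but it may also be wrong. A \emph{learning-augmented algorithm} is therefore judged by two ratios: its \emph{consistency}, attained when the predictions are correct, and its \emph{robustness}, guaranteed for arbitrary predictions~\cite{purohit}.

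We study these ratios for the online traveling salesman problem (OLTSP) under the requirement of polynomial running time. Without this requirement the best deterministic competitive ratio is $2$. It is attained by \textsc{PAH} of Ausiello et al.~\cite{ausiello} and by \smartstart\ of Ascheuer et al.~\cite{ascheuer}. If tours are computed by a $\rho$-approximation with $\rho=1.5$, as in Christofides' algorithm~\cite{christofides}, the bounds proved for these two algorithms become $3$ and $2.6514$.

Several kinds of predictions have been considered. Bernardini et al.~\cite{bernardini} predict the whole input, and Hu et al.~\cite{hu} predict either the input or the last arrival time. The consistency bounds of their polynomial-time algorithms are at least $1+\rho=2.5$. Bampis et al.~\cite{bampis} are given the number $n$ of requests and predict all positions. They obtain consistency $1.5$ and robustness $2.75$, in exponential time on general metrics. Shao et al.~\cite{shao} introduced \emph{online predictions}, which are made while the input unfolds. For the offline TSP, Eli\'a\v{s} et al.~\cite{elias} turn predicted edges into tours.

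The closest work is that of Liang, Li, Liao and Stein~\cite{liang}. Their algorithm \ssop\ predicts online whether each schedule of \smartstart\ should start early or late. For $\rho=1.5$, $\theta\approx2.3028$ and $\lambda\in(1/\theta,1]$, they state consistency $1.5+1.1514\lambda$ and robustness $1.5+1.5/(2.3028\lambda-1)$ \cite[Theorem~4 and Corollary~5]{liang}.

\head{Our contribution.}
We give two deterministic polynomial-time algorithms with online predictions. For each fixed robustness, they read $O(\log(1/\varepsilon))$ bits per request.

First, \switch\ is $(\frac{3+\lambda}{2}+\varepsilon)$-consistent and $(1+\frac{\rho}{\lambda})$-robust for every $\lambda\in(0,1]$. For every $\rho>1$ this improves the entire trade-off of \ssop. For $\rho=1.5$, a single choice of $\lambda$ beats both the best consistency and the best robustness of \ssop.

Second, \follow\ is $(3-\frac{\gamma}{2}+\varepsilon)$-consistent and $\gamma$-robust for every $\gamma\in(\frac{11}{4},3]$. At $\gamma=3$ its consistency is optimal up to $\varepsilon$. To our knowledge, no polynomial-time algorithm for general metrics had consistency below $2$ in any of the models above.

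The comparison has two limits. Our predictions are richer than those of \ssop: we use a constant number of bits per request in place of one bit per schedule, and the bits affect the route as well as its starting time. Proposition~\ref{prop:start} shows that starting times alone cannot give our bounds. Also, \cite{liang} covers the dial-a-ride problem, while our results concern the OLTSP only.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithm & Predictions & Time & Consistency & Robustness\\
\hline
Bampis et al.~\cite{bampis} & all positions, $n$ known & exponential & $1.5$ & $2.75$\\
Hu et al.~\cite{hu} & last arrival time & polynomial & $2.5$ & $4$\\
\ssop~\cite{liang} & one bit per schedule & polynomial & $>2$ & $\ge2.6514$\\
\hline
\switch, $\lambda=1$ & $O(1)$ bits per request & polynomial & $2+\varepsilon$ & $2.5$\\
\switch, $\lambda=15/16$ & $O(1)$ bits per request & polynomial & $1.97$ & $2.6$\\
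\follow, $\gamma=3$ & $O(1)$ bits per request & polynomial & $1.5+\varepsilon$ & $3$\\
\hline
Lower bound & any online predictions & any & $1.5$ & \\
\hline
\end{tabular}
\caption{Bounds for the OLTSP on general metrics, with $\rho=1.5$ and fixed $\varepsilon>0$}
\end{table}

\head{Technical Overview.}
Writing down a visiting order takes $\Theta(\log n)$ bits per request. We instead give each edge of a good route a short \emph{type}, and tell each request only the types of its two edges. A minimum-cost matching that respects the types yields a path and some cycles. The types force every component to span many clusters of a minimum spanning tree, at all scales simultaneously, so the components can be joined at little cost.

The server cannot simply trust a route received in this way. It maintains an efficiently computable lower bound on the optimum and measures every proposal against it. A correct proposal may fail this test, and the server then loses time on a fallback tour. The predictor has two remedies: abandon the fallback when further requests arrive, or complete it and predict only the rest. We show that one of the two is always cheap.

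The waiting rule of \switch\ is adapted from \smartstart, and its rule for returning to the origin from \textsc{PAH}. Following a good order with a delay of half the optimum also underlies the algorithm in~\cite{bampis}. The cyclic colors in our code are in the spirit of color-coding~\cite{alon}, and joining cycles by doubled tree edges is a classical step~\cite{frederickson}.

\section{Preliminary}

The metric space has an origin $o$ and a distance function $d$, and we write $d(v)=d(o,v)$. Any two points are joined by a shortest path, on which the server can move at unit speed, stop and turn around. A request $v$, whose position is also denoted by $v$, becomes known at its arrival time $t_v\ge0$. It is \emph{pending} from then until the server visits it. The number of requests is unknown. Let $K(t)$ consist of $o$ and all requests that have arrived by time $t$.

\head{Competitive analysis.}
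The server is at $o$ at time $0$. Its cost is the first time at which it is at $o$ with all requests of the input served. The least cost of an offline route is $\opt$, which we may assume to be positive. Running time counts arithmetic operations and comparisons on distances and times.

\head{Consistency and robustness.}
We treat predictions as untrusted advice~\cite{angelopoulos} that is delivered with the requests~\cite{emek}.

\begin{definition}[Algorithm with online predictions]\label{def:model}
Every request arrives together with $b$ bits, and the algorithm has no other information about the future. It is \emph{$\gamma$-robust} if its cost is at most $\gamma\opt$ for all inputs and all bits. It is \emph{$\beta$-consistent} if for every input there are bits for which its cost is at most $\beta\opt$.
\end{definition}

Our algorithms append the bits to a tape and read it as a sequence of self-delimiting \emph{messages}. A missing or malformed message counts as empty. To prove consistency we describe a \emph{predictor} that knows the input and chooses the messages. It suffices that, for every $t$, the messages read by time $t$ have at most $b$ bits for each request that has arrived. The predictor can then cut their concatenation into pieces of $b$ bits.

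\head{Schedule-based algorithms.}
Such an algorithm alternates between waiting at $o$ and performing a tour through all pending requests. Requests that arrive during a tour are left for later tours. Both \smartstart\ and \ssop\ are of this kind, and no algorithm of this kind has a ratio below $2$, even with perfect online predictions~\cite[Theorem~2]{liang}. Our algorithms are not schedule-based.

\section{Lower Bounds for Algorithms with Online Predictions}

The standard one-request argument (cf.~\cite{blom}) applies to Definition~\ref{def:model}.

\begin{proposition}\label{prop:lb}
No deterministic algorithm with online predictions has consistency below $3/2$, regardless of $b$ and of its running time.
\end{proposition}

\begin{proof}
On the real line, release nothing before time $1$, so that the algorithm has received no bits. By symmetry assume that the server is then at a position at most $0$. Release one request at position $1$. The cost is at least $3$, and $\opt=2$.
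\end{proof}

The next bound explains why we predict more than starting times. Yu et al.~\cite{yu} proved a related barrier for the offline problem.

\begin{proposition}\label{prop:start}
A schedule-based algorithm whose tours are $\rho$ times as long as shortest tours has ratio at least $1+\rho$, even if it knows the input when choosing its starting times.
\end{proposition}

\begin{proof}
Take a star with center $o$ and $m$ leaves at distance $1/2$. Request every leaf at time $0$, and leaf $i$ again at time $i-1/2$. Then $\opt=m$. If the first tour starts at time $s$, it ends at time $s+\rho m$. At least $m-s-1/2$ leaves are requested after time $s$, and each takes at least one more unit of time. The cost is at least $(1+\rho)m-1/2$.
\end{proof}

The consistency in~\cite{liang} is evaluated with a certain waiting error set to zero, which is a condition on the input as well as on the bits. Our consistency bounds hold for every input. In comparisons we take the bounds of~\cite{liang} as stated.

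\section{Algorithms}\label{sec:alg}

We fix a polynomial-time $\rho$-approximation algorithm for the metric TSP, an accuracy $\varepsilon\in(0,1/2]$, and $k=\lceil 11/\varepsilon\rceil$. The server moves only along \emph{edges}, that is, fixed shortest paths between points of $K(t)$. It always takes a fastest such way to its next stop. We count a request as served only when it is a stop of the walk being followed, which can only increase the cost.

Both algorithms rely on the following estimate of the optimum.

\begin{lemma}\label{lem:ell}
One can compute online, in polynomial time, a nondecreasing function $\ell(t)\le\opt$ that changes only at arrival times and has the following properties.
\begin{enumerate}
\item[(a)] Every request $v\in K(t)$ satisfies $t_v+d(v)\le\ell(t)$.
\item[(b)] For every arrival time $s\le t$, a minimum spanning tree on $o$ and the requests arriving in $[s,t]$ has length at most $\ell(t)-s$.
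\item[(c)] From any point of an edge with ends in $K(t)$, the server can reach the nearer end in time $\ell(t)/4$ and any point of $K(t)$ in time $\ell(t)/2$.
\item[(d)] The $\rho$-approximate tour of $K(t)$ has length at most $\rho\ell(t)$. For each $z\in K(t)$, one can compute a walk from $z$ through all of $K(t)$ to $o$ of length at most $3\ell(t)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The walk in (d) is built as in~\cite{christofides,hoogeveen}. Take a minimum spanning tree of $K(t)$ and add a minimum perfect matching on the points whose degree has the wrong parity for an Euler trail from $z$ to $o$. A shortest tour of $K(t)$ is at least as long as the tree and at least twice as long as the matching. So the walk has length at most $\frac32\opt$.

Let $\ell(t)=0$ before the first arrival. Afterwards let it be the largest of the following numbers, over all arrival times $s\le t'\le t$:
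\begin{itemize}
\item $s$ plus the length of a minimum spanning tree on $o$ and the requests arriving in $[s,t']$;
\item the perimeter of any triple of points of $K(t')$, with repetitions allowed;
\item $1/\rho$ times the length of the $\rho$-approximate tour of $K(t')$;
\item $2/3$ times the length of any of the above walks for $K(t')$.
\end{itemize}
Each is at most $\opt$. For the first, note that an optimal route visits these requests at time $s$ or later and ends at $o$. Properties (b) and (d) are immediate, and (a) follows from (b). For (c), an edge $uu'$ has length at most $\ell(t)/2$, and the ways to $v$ through $u$ and through $u'$ add up to the perimeter of $u,u',v$.
\end{proof}

Routes are communicated by the following code, which is constructed in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:code}
There is a polynomial-time decoder with the following property. Let $S$ be a list of $m$ points, and let $Q$ be a path that visits each of them once. Given $S$, its distances, $k$ and a suitable string of $O(m\log k)$ bits, the decoder outputs a path through all of $S$ that has the same first and last points as $Q$ and length at most $(1+4/k)|Q|$.
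\end{lemma}

Both algorithms keep a \emph{queue} of stops. A stop is removed when the server reaches it while following the queue. A message can do any of the following.
\begin{itemize}
\item It can assign block numbers to requests that have arrived.
\item It can name a block number and give a code for a path through the requests with that number. The decoded path is appended to the queue.
\item It can select a subset of $K(t)$ by a bit vector and give a code for a path through it that ends at $o$. The decoded path is called a \emph{tail}.
\end{itemize}
A message with a tail proposes an \emph{itinerary}: from the current position, visit the remaining queue and then the tail, without waiting.

\head{Algorithm 1 (\switch).}
Given $\lambda\in(0,1]$, let $\gamma=1+\rho/\lambda$ and
\[
\Phi(t)=(\gamma-2)\,\ell(t)+2\min\{t,\ell(t)\}.
\]
The server starts in the waiting state.
\begin{enumerate}
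\item \emph{Waiting.} The server stays at $o$ until some request is pending and $t\ge\ell(t)$. It then adopts the \emph{default tour} $R$ as its plan. This is the $\rho$-approximate tour of $K(t)$, with one exception. If the server has just completed a plan adopted at time $t'$, it also doubles a minimum spanning tree on $o$ and the requests that arrived after $t'$, and $R$ is the shorter of the two tours.
\item \emph{Working.} The server follows its plan to the end at $o$ and then enters the waiting state.
\item \emph{Predicting.} At each decision time $t$, one message is read before any other action.
\begin{enumerate}
\item[(i)] If it proposes an itinerary that serves all pending requests and ends by time $\Phi(t)$, that itinerary becomes the plan.
\item[(ii)] If it says \emph{abort} and the server can reach $o$ by time $\ell(t)$, the server drops its plan, goes to $o$ and enters the waiting state.
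\item[(iii)] If $t$ is an arrival time, the message may set an alarm for a time $j\ell(t)/k$ with $j\in\{1,\dots,k\}$. The next arrival cancels the alarm.
\end{enumerate}
\end{enumerate}
Every arrival time is a \emph{decision time}. So is every time at which a request is pending and the server enters the waiting state, is waiting when the alarm rings, or is about to adopt a default tour. Each plan serves a request or is dropped at an arrival, so there are $O(1)$ decision times per request.

\begin{theorem}\label{thm:switch}
For every $\lambda\in(0,1]$, \switch\ runs in polynomial time and is $(\frac{3+\lambda}{2}+\varepsilon)$-consistent and $(1+\frac{\rho}{\lambda})$-robust, with $b=O(\frac{\rho}{\lambda}\log\frac1\varepsilon)$.
\end{theorem}

The second algorithm does not use the origin as its base. Let $t_1<t_2<\cdots$ be the distinct arrival times, and put $K_i=K(t_i)$ and $\ell_i=\ell(t_i)$. \emph{Phase $i$} lasts from $t_i$ until the next arrival, if there is one. Define
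\begin{equation}\label{eq:W}
W_i=\min\Bigl\{\tfrac32\ell_i,\ \min_{j<i}\bigl(W_j+2(\ell_i-t_{j+1})\bigr)\Bigr\}.
\end{equation}
For every $z\in K_i$ we can compute an \emph{escape route} from $z$ through all of $K_i$ to $o$ of length at most $W_i$. For the first term use Lemma~\ref{lem:ell}(d). For term $j$, take the spanning tree on $o$ and $K_i\setminus K_j$ from Lemma~\ref{lem:ell}(b). If $z\in K_j$, follow the escape route of phase $j$ from $z$ and then go around this tree. Otherwise traverse the tree from $z$ to $o$, using each edge at most twice, and then follow the escape route of phase $j$ from $o$.

Let $a(t)$ be the distance from the server to the nearer end of its current edge. The function $t+a(t)$ is continuous and nondecreasing.

\head{Algorithm 2 (\follow).}
Given $\gamma\in(\frac{11}{4},3]$, let $D_i=\gamma\ell_i-W_i$. Phase $i$ proceeds as follows.
\begin{enumerate}
\item \emph{Predicting.} One message is read at time $t_i$. It may also ask for the escape route from the nearer end of the current edge to be appended to the queue.
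\item \emph{Trusting.} If the message proposes an itinerary that serves all pending requests and ends by time $\gamma\ell_i$, the server follows it and then stays at $o$.
\item \emph{Guarding.} Otherwise the server follows the queue. When the queue is empty, it moves to the nearer end of its edge and waits.
\item \emph{Escaping.} At the first time $T$ with $T+a(T)=D_i$, a guarding server moves to the nearer end of its edge and takes the escape route from there. The queue is kept.
\end{enumerate}

\begin{theorem}\label{thm:follow}
For every $\gamma\in(\frac{11}{4},3]$ and $\varepsilon\le\gamma-\frac{11}{4}$, \follow\ runs in polynomial time and is $(3-\frac{\gamma}{2}+\varepsilon)$-consistent and $\gamma$-robust, with $b=O(\frac{1}{\gamma-11/4}\log\frac1\varepsilon)$.
\end{theorem}

The predictor need not know an optimal route. We prove that bits derived from any feasible route of cost $\opt+\eta$ give cost at most $\beta(\opt+\eta)$, where $\beta$ is the stated consistency.

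\begin{corollary}
The pairs $(2+\varepsilon,2.5)$, $(1.97,2.6)$ and $(1.5+\varepsilon,3)$ of consistency and robustness are attainable in polynomial time with a constant number of bits per request. Moreover, for every $\rho$ and all parameters of \ssop, \switch\ attains the robustness bound of \cite[Theorem~4]{liang} with a consistency that is smaller than the bound there by at least $\rho-1-\varepsilon$.
\end{corollary}

\begin{proof}
For the three pairs take $\rho=1.5$ and, respectively, $\lambda=1$, $\lambda=15/16$ with $\varepsilon=10^{-3}$, and $\gamma=3$.

For the comparison, let $x>1$ be the product of the two parameters of \ssop. Its consistency bound is at least $\rho+x/2$, and its robustness bound $\gamma$ is at least $\max\{\rho+x/2,\ \rho x/(x-1)\}$. Hence $\gamma\ge1+\rho$ and $x\ge\gamma/(\gamma-\rho)$. Its consistency bound is thus at least $\rho+\frac12+\frac{\rho}{2(\gamma-\rho)}$. With $\lambda=\rho/(\gamma-1)$, \switch\ has consistency $\frac32+\frac{\rho}{2(\gamma-1)}+\varepsilon$.
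\end{proof}

\section{Analysis}\label{sec:analysis}

We first construct the code and use it to send a route online. We then analyze \switch\ and \follow\ in turn. Their running times are polynomial because each event requires only polynomially many spanning trees, matchings and calls to the $\rho$-approximation.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Assume $m\ge2$ and direct $Q$ from its first point $x$ to its last point $y$. The encoder and the decoder compute the same minimum spanning tree $M$ of $S$. Note that $|M|\le|Q|$. Let $e_1,\dots,e_{m-1}$ be its edges by nonincreasing length, and let $M_i=M\setminus\{e_1,\dots,e_i\}$, a forest with $i+1$ components. For each $j\ge0$ with $m_j=\lfloor(m-1)/2^j\rfloor\ge1$, call the components of $M_{m_j}$ the \emph{$j$-clusters}.

\emph{Encoding.} For each $j$, choose arcs of $Q$ that form a spanning tree on the $j$-clusters, ignoring directions, and root it at the cluster of $x$. Color each cluster by its depth modulo $k$. The arc that joins a non-root cluster $X$ to its parent receives the \emph{mark} $(j,c,\mathrm{out})$ or $(j,c,\mathrm{in})$. Here $c$ is the color of $X$, and the last entry says whether the arc leaves or enters $X$. The \emph{type} of an arc is its set of marks.

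The string gives $x$, $y$ and, for each point, the types of its incoming and outgoing arcs. There are $m_j$ marks with first entry $j$. Each is written twice and takes $O(j+\log k)$ bits, so the string has $O(m\log k)$ bits.

\emph{Decoding.} Consider the bijections $\varphi:S\setminus\{y\}\to S\setminus\{x\}$ for which the outgoing type of each $v$ equals the incoming type of $\varphi(v)$. Find one that minimizes $\sum_v d(v,\varphi(v))$. This is an assignment problem, and $Q$ is a feasible solution. So the arcs $(v,\varphi(v))$ form a graph $G$ with $|G|\le|Q|$. It consists of an $x$--$y$ path and some cycles, possibly loops.

Scan $e_{m-1},\dots,e_1$, and keep an edge if it joins two components of the union of $G$ and the edges kept so far. Add two copies of each kept edge to $G$. The result is connected, and only $x$ and $y$ have odd degree. Output a shortcut Euler trail from $x$ to $y$.

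\emph{Length.} We show that the kept edges have total length at most $2|M|/k$. Let $X$ be a non-root $j$-cluster of color $c$, and suppose that its parent arc leaves it at the point $v$. Then the arc of $Q$ entering $\varphi(v)$ carries the mark $(j,c,\mathrm{out})$. That arc leads from some $j$-cluster of color $c$ to its parent, so $\varphi(v)$ lies in a $j$-cluster of color $c-1$. If the parent arc enters $X$ at $v$, the same holds for $\varphi^{-1}(v)$.

Thus $G$ joins every non-root $j$-cluster to one whose color is smaller by $1$ modulo $k$. Repeating this step, we either reach the root or see all $k$ colors. Every component of $G\cup M_{m_j}$ that avoids $x$ therefore contains at least $k$ of the $m_j$ non-root clusters. So $G\cup M_{m_j}$ has at most $1+m_j/k$ components.

Let $\kappa_i$ be the number of kept edges among $e_1,\dots,e_i$. It is one less than the number of components of $G\cup M_i$. The largest $j$ with $m_j\ge i$ satisfies $m_j<2i$ and $M_{m_j}\subseteq M_i$, so $\kappa_i\le2i/k$. With $|e_m|=0$, the kept edges have total length
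\[
\sum_{i=1}^{m-1}\kappa_i\bigl(|e_i|-|e_{i+1}|\bigr)\le\frac2k\sum_{i=1}^{m-1}i\bigl(|e_i|-|e_{i+1}|\bigr)=\frac2k|M|.\qedhere
\]
\end{proof}

\head{Sending a route online.}
From now on, fix an input and a feasible offline route $P$. Table~\ref{tab:notation} lists the notation. We use freely that
\[
\ell(t)\le Z\le C,\qquad \pi_v\ge\max\{t_v,d(v)\},\qquad t_v+d(v)\le Z,\qquad d(v)\le Z/2.
\]

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Notation & Definition\\
\hline
$Z$ & The cost of $P$\\
$\pi_v$ & The time at which $P$ serves $v$; for the final stop, $\pi_o=Z$\\
$\sigma$ & The factor $1+4/k$ lost in decoding\\
$C$ & The value $(1+5/k)Z$\\
$\tau(z)$ & The target time of a stop $z$, defined below\\
\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

Let $s$ be a time, let $h>0$, and let $N$ be a nonempty set of requests that includes all those arriving after $s$. The \emph{checkpoints} are $s$ and the last arrival time, if any, in each interval $(s+(j-1)h,\ s+jh]$ with $j\ge1$. There are at most $Z/h+2$ of them. For every arrival time $t\ge s$, there is a checkpoint in $[t,t+h]$.

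The predictor \emph{sends $N$ from time $s$ with spacing $h$} as follows. Order $N$ as $P$ does. At a checkpoint, take the longest prefix of $N$ that has completely arrived. The part of this prefix not yet sent, if nonempty, is the next block. The predictor sends the code of the path that visits this block in the order of $P$. It may also send a tail, namely the code of the path that visits the arrived requests of $N$ outside the prefix in the order of $P$ and then goes to $o$.

Each request receives its block number once. So all blocks together take $O(\log k+\log(Z/h+2))$ bits per arrived request, and a tail at time $t$ takes $O(|K(t)|\log k)$ bits.

For a stop $z$ of a decoded block or tail with first stop $f$, define the \emph{target time}
\[
\tau(z)=\sigma\pi_f+h+(\text{length of the decoded path from $f$ to $z$}).
\]

\begin{lemma}\label{lem:send}
At a checkpoint $t$, concatenate all blocks sent so far and the tail for $t$.
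\begin{enumerate}
\item[(a)] Consecutive stops $z,z'$ satisfy $\tau(z')\ge\tau(z)+d(z,z')$, and $\tau(o)\le\sigma Z+h$.
\item[(b)] If $t>s$, or if no request of $N$ arrives before $s$, every stop sent at time $t$ has $\tau\ge t$.
\item[(c)] Suppose that some block has been sent and that $q$ is the first request of $N$ that has not arrived. Between the last block and the tail, the inequality in (a) holds with slack at least $2d(q)-\ell(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Within a block or tail there is equality. By Lemma~\ref{lem:code}, its last stop $w$ has $\tau(w)\le\sigma\pi_w+h$. The next stop $w'$, if any, has $\tau(w')=\sigma\pi_{w'}+h$. Hence $\tau(w')-\tau(w)\ge\pi_{w'}-\pi_w\ge d(w,w')$.

(b) Suppose $t>s$. The first request $f$ of a new block had not arrived at the preceding checkpoint, so $t\le t_f+h\le\tau(f)$. The first stop of the tail is $o$ or comes after a request that has not arrived, so its $\pi$-value is at least $t$. If $t=s$ and no request of $N$ arrives earlier, all the $\pi$-values are at least $s$.

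(c) The route $P$ visits $w$, $q$ and $w'$ in this order, and the triple $o,w,w'$ has perimeter at most $\ell(t)$. Therefore
\[
\pi_{w'}-\pi_w\ge2d(q)-d(w)-d(w')\ge d(w,w')+2d(q)-\ell(t).\qedhere
\]
\end{proof}

We say that the server has \emph{lag $L$} if its queue is empty or it can reach the first stop $z$ of the queue by time $\tau(z)+L$. By (a), following the queue preserves lag $L$. If the queue is empty at a checkpoint $t$, the server can reach the first new stop within time $\ell(t)/2$, by Lemma~\ref{lem:ell}(c). This gives the following fact.

\begin{itemize}
\item[($*$)] Suppose that the server has lag $L$ just before the message at a checkpoint $t$ to which (b) applies. Then it has lag $L'=\max\{L,\ell(t)/2\}$ just after the message, and the proposed itinerary, if any, ends by time $\sigma Z+h+L'$.
\end{itemize}

\head{Analysis of \switch.}
Here $\gamma=1+\rho/\lambda\ge1+\rho\ge2$.

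\begin{lemma}\label{lem:robust}
\switch\ is $\gamma$-robust. As long as no itinerary has been adopted, a default tour $R$ that starts at time $s$ satisfies $s+|R|\le(1+\rho)\ell(s)$.
\end{lemma}

\begin{proof}
We show by induction that a plan adopted at time $s$ ends by $\Phi(s)\le\gamma\ell(s)$. For itineraries the algorithm checks this. For a default tour we have $s\ge\ell(s)$, so $\Phi(s)=\gamma\ell(s)$. If $s=\ell(s)$, then $s+|R|\le(1+\rho)\ell(s)$.

If $s>\ell(s)$, then $s$ is neither an arrival time nor the end of an abort. Nor was the server waiting just before $s$, since it would have left earlier. So it has just completed a plan adopted at some time $t$, and all pending requests arrived after $t$. Lemma~\ref{lem:ell}(b) gives
\[
s+|R|\le(\gamma-2)\ell(t)+2t+2(\ell(s)-t)\le\gamma\ell(s).
\]
Hence every plan ends by time $\gamma\opt$. Every abort ends by time $\opt$, and robustness follows. If all plans so far are default tours, the same induction works with $1+\rho$ in place of $\gamma$.
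\end{proof}

For consistency put $\Lambda=\frac{1+\lambda}{2}C$. The next lemma says when the predictor can take over for the rest of the input.

\begin{lemma}\label{lem:takeover}
Suppose that at a decision time $s$ the server is at $o$, its queue is empty and some request is pending. Let $L$ and $\mu$ satisfy
\[
\mu\le\min\{s,\ell(s),L\},\qquad C+L\le\gamma\mu,
\]
and let $s+d(v)\le\pi_v+L$ for every unserved request $v$, arrived or not. Then the predictor can ensure cost at most $C+\max\{L,\Lambda\}$, using $O(\gamma\log k)$ bits per request.
\end{lemma}

\begin{proof}
The predictor sends the unserved requests from time $s$ with spacing $h=Z/(4(\gamma-1))$, with a tail at every checkpoint. There are $O(\gamma)$ checkpoints. The hypotheses give $C\le(\gamma-1)\mu$, so $h\le\mu/4$.

The server can reach the first stop $f$ by time $\pi_f+L\le\tau(f)+L-h$. Suppose that all itineraries before a checkpoint $t$ were adopted, and write $\ell=\ell(t)$. By Lemma~\ref{lem:send}(a) and ($*$), the itinerary at $t$ ends by
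\[
C+\max\{L,\ \ell/2+h\},
\]
and it serves all pending requests. On the other hand,
\[
\Phi(t)\ge(\gamma-2)\ell+2\mu\ge C+L+(\gamma-2)(\ell-\mu).
\]
Since $L-h\ge3\mu/4$, the itinerary is adopted provided that $\ell/2\le3\mu/4+(\gamma-2)(\ell-\mu)$. For $\gamma\ge5/2$ this follows from $\ell\ge\mu$. For $\gamma<5/2$ it follows from $\mu\le\ell\le C<3\mu/2$.

So every itinerary is adopted, and no request arrives after the last one. Finally, $\ell/2+h\le Z/2+\lambda Z/4\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
By Lemma~\ref{lem:robust}, it remains to find messages that give cost at most
\[
C+\Lambda+Z/k\le\Bigl(\frac{3+\lambda}{2}+\frac{11}{k}\Bigr)Z.
\]
Let $\ell^*=(C+\Lambda)/\gamma$. Since $(\gamma-1)\Lambda\ge C$, we have $\ell^*\le\Lambda$ and $(\gamma-1)\ell^*\ge C$.

Until it applies Lemma~\ref{lem:takeover}, the predictor sends only aborts and alarms. Call a decision time $t$ \emph{good} if the server is waiting, some request is pending, and $t+d(v)\le\pi_v+\Lambda$ for every unserved $v$. This inequality holds if $t\le\Lambda$. It also holds if no unserved request arrived before $t$. In particular, the first arrival time is good.

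We show that from a good time $t$ the predictor either achieves the bound or reaches a good time by which more requests have arrived. Let $s\ge t$ be the time at which the default tour $R$ would start. If $s>t$, then $u\le\ell(u)$ for all $u\in[t,s]$, and $s=\ell(s)$.

\begin{itemize}
\item \emph{Case 1: $\ell(s)\ge\ell^*$.}
If $t\ge\ell^*$, then $\ell(t)\ge\ell^*$, because $t=s$ or $t\le\ell(t)$. Apply Lemma~\ref{lem:takeover} at time $t$ with $\mu=\ell^*$ and $L=\Lambda$.

Otherwise $t<\ell^*\le s$. At the last arrival time not after $\ell^*$, the predictor sets the alarm for the first multiple of $\ell(\ell^*)/k$ that is at least $\ell^*$. This is at most $\ell(\ell^*)\le s$. The alarm, or an arrival that cancels it, gives a decision time $s'\le s$ with $\ell^*\le s'\le\ell^*+Z/k$. Apply Lemma~\ref{lem:takeover} at time $s'$ with $\mu=L=s'$.

\item \emph{Case 2: $\ell(s)<\ell^*$ and $C+s\le\gamma\ell(s)$.}
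Apply Lemma~\ref{lem:takeover} at time $s$ with $\mu=\ell(s)$ and $L=s$. Here $L<\gamma\ell^*-C=\Lambda$.

\item \emph{Case 3: $\ell(s)<\ell^*$ and $C+s>\gamma\ell(s)$.}
The predictor lets $R$ start. By Lemmas~\ref{lem:ell}(d) and~\ref{lem:robust},
\[
|R|\le\min\bigl\{\rho\ell(s),\ C-(\gamma-1-\rho)\ell(s)\bigr\}\le\lambda C\le\Lambda.
\]
For the middle inequality, use the first term if $\ell(s)\le C/(\gamma-1)$ and the second otherwise.
\begin{itemize}
\item \emph{3-1. Every request $v$ arriving after $s$ has $s+|R|+d(v)\le t_v+\Lambda$.}
The server completes $R$. If there is no such request, the cost is at most $\gamma\ell(s)<C+\Lambda$. Otherwise consider the next time at which the server is waiting with a pending request. Either this time is $s+|R|$, or no unserved request arrived before it. In both cases it is good.

\item \emph{3-2. Some request $q$ arriving after $s$ has $t_q-d(q)<s+|R|-\Lambda$.}
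As $d(q)\le\Lambda$, the request arrives during $R$. The predictor says abort at time $t_q$. By retracing its steps, the server can reach $o$ by time $2t_q-s$, and
\[
2t_q-s<t_q+d(q)+|R|-\Lambda.
\]
The right side is at most $t_q+d(q)\le\ell(t_q)$, so the abort is carried out. It is also at most $C+\lambda C-\Lambda=\Lambda$, so the server reaches $o$ at a good time.
\end{itemize}
\end{itemize}
The input is finite, so the bound is eventually achieved. Aborts, alarms and empty messages take $O(\log k)$ bits per request.
\end{proof}

\head{Analysis of \follow.}
We now put
\[
g=\gamma-\tfrac52\in(\tfrac14,\tfrac12],\qquad \Lambda=\bigl(2-\tfrac\gamma2\bigr)C=\bigl(\tfrac34-\tfrac g2\bigr)C.
\]
Then $\Lambda\ge C/2$. Also $\gamma\Lambda\ge C+\Lambda$, since $(\gamma-1)(4-\gamma)\ge2$ for $\gamma\in[2,3]$.

We have $D_i\ge(1+g)\ell_i$, while $t_i+a(t_i)\le\frac54\ell_i$ by Lemma~\ref{lem:ell}. Hence, unless a request arrives first, a guarding server starts its escape route at time $D_i$ and finishes by $\gamma\ell_i$. Applied to the last phase, this proves that \follow\ is $\gamma$-robust. Moreover, the time $T$ at which the server begins escaping satisfies
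\begin{equation}\label{eq:T}
T\ge D_i-\ell_i/4\ge(\gamma-\tfrac74)\ell_i\ge\ell_i.
\end{equation}

Call a phase $i$ other than the last \emph{long} if $t_{i+1}>\max\{(\gamma-\frac74)t_i,\ Z/2\}$. The end times of the long phases grow geometrically within $(Z/2,Z]$, so there are $O(1/(\gamma-\frac{11}4))$ of them. By~\eqref{eq:T}, a phase that ends after $Z/2$ and in which the server begins escaping is long.

We use the spacing $h=Z/k$, so that $\sigma Z+h=C$. As $\gamma-\frac74\ge1+\varepsilon$, a long phase lasts more than $\varepsilon Z/4\ge h$. Once sending has begun, every long phase therefore starts at a checkpoint, and so does the last phase. The predictor sends tails at these times only. This gives the bound on $b$.

We consider two runs of the algorithm on the same input. In the \emph{first run}, the predictor sends all requests from time $t_1$. Let $L_i$ be the least $L\ge\ell_i/2$ such that the server has lag $L$ just after the message at $t_i$. Call a phase \emph{interrupted} if the server begins escaping in it while the queue is nonempty.

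\begin{lemma}\label{lem:lag}
In the first run, $L_i\le2\ell_i-W_i$. Moreover, $L_i$ is at most the maximum of $\ell_i/2$ and the numbers $t_{j+1}-g\ell_j$ over the interrupted phases $j<i$.
\end{lemma}

\begin{proof}
Let $H_i=2\ell_i-W_i$. By~\eqref{eq:W},
\[
H_i=\max\Bigl\{\ell_i/2,\ \max_{j<i}\bigl(H_j+2(t_{j+1}-\ell_j)\bigr)\Bigr\},
\]
so $H_i$ is nondecreasing in $i$. We use induction. By ($*$) we have $L_1=\ell_1/2$, and $L_{i+1}\le\max\{L_i,\ell_{i+1}/2\}$ if phase $i$ is not interrupted.

Suppose that phase $i$ is interrupted at time $T$, and let $v$ be the first stop of the queue. At time $t_{i+1}$ the server could retrace its steps to its position at time $T$. By~\eqref{eq:T}, it therefore has lag $L_i+2(t_{i+1}-\ell_i)\le H_{i+1}$.

For the second claim, note that at time $T$ the server needed at least $a(T)$ to reach $v$. Thus $\tau(v)+L_i\ge D_i$, and $\tau(v)\ge D_i-H_i=(\gamma-2)\ell_i$. By Lemma~\ref{lem:ell}(c), the server can reach $v$ by time $t_{i+1}+\ell_i/2$, so it has lag $t_{i+1}-g\ell_i$. Both claims for $i+1$ now follow from ($*$).
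\end{proof}

Call a phase $i$ other than the last \emph{bad} if it is interrupted and $t_{i+1}>\Lambda+g\ell_i$. If there is a bad phase, let $i$ be the first one and define the \emph{second run} as follows. The messages before $t_i$ are empty. At time $t_i$ the predictor has the escape route appended to the queue and gives the tail that consists of $o$ alone. This itinerary ends at a time
\[
E\le t_i+a(t_i)+W_i\le\gamma\ell_i,
\]
so the server follows it. In the next two lemmas, $L_i$ still refers to the first run.

\begin{lemma}\label{lem:E}
$E+L_i\le3\ell_i$.
\end{lemma}

\begin{proof}
If $a(t_i)=0$ in the second run, then $E\le\ell_i+W_i$, and Lemma~\ref{lem:lag} gives the claim.

Otherwise the server started an escape route in an earlier phase, since it never leaves the end of an edge for any other reason. Let $j<i$ be the last phase with $t_{j+1}>D_j$. At time $D_j$ the server was at the end of an edge, so $a(t_{j+1})\le t_{j+1}-D_j$. From $t_{j+1}$ to $t_i$ it only approaches the nearer end, without reaching it, so $t+a(t)$ stays constant. By~\eqref{eq:W},
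\[
E\le2t_{j+1}-D_j+W_j+2(\ell_i-t_{j+1})\le2\ell_i+(\tfrac12-g)\ell_j\le2\ell_i+g\ell_j.
\]
It remains to show $L_i\le\ell_i-g\ell_j$, and we check each term in Lemma~\ref{lem:lag}. The term $\ell_i/2$ satisfies this bound because $g\le\frac12$. For $j\le p<i$ we have $t_{p+1}-g\ell_p\le\ell_i-g\ell_j$. For $p<j$ we have $t_{p+1}\le\ell_j\le D_j-g\ell_j\le\ell_i-g\ell_j$.
\end{proof}

\begin{lemma}\label{lem:rest}
Every request $v$ that arrives after $t_i$ satisfies $E+d(v)\le\pi_v+\Lambda$.
\end{lemma}

\begin{proof}
Let $q$ be the first such request in the order of $P$. Then $\pi_v\ge t_{i+1}+d(q,v)$, so it suffices to show that $X=E+d(q)-t_{i+1}$ is at most $\Lambda$. Write $\ell=\ell_i$.

A bad phase is long. So in the first run an itinerary was proposed at time $t_i$. It served all pending requests but was rejected. By Lemma~\ref{lem:send}(a) and (c),
\[
\gamma\ell<C+L_i\qquad\text{and}\qquad\gamma\ell<C+L_i-2d(q)+\ell.
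\]
Averaging gives $d(q)<C+L_i-(2+g)\ell$. Together with Lemma~\ref{lem:E} and $t_{i+1}>\Lambda+g\ell$, this yields
\begin{equation}\label{eq:X1}
X<C-\Lambda+(1-2g)\ell.
\end{equation}
Alternatively, use $d(q)\le C-t_{i+1}$ and $E\le3\ell-L_i<C+(\frac12-g)\ell$. These yield
\begin{equation}\label{eq:X2}
X<2(C-\Lambda)-(3g-\tfrac12)\ell.
\end{equation}
Both right sides equal $\Lambda$ at $\ell=C/2$. So~\eqref{eq:X1} gives $X<\Lambda$ for $\ell\le C/2$, and~\eqref{eq:X2} gives it for $\ell\ge C/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:follow}]
Robustness and the bound on $b$ were shown above. We show that one of the two runs has cost at most $C+\Lambda\le(3-\frac\gamma2+\varepsilon)Z$.

\begin{itemize}
\item \emph{Case 1: no phase is bad.}
Use the first run. By Lemma~\ref{lem:lag}, $L_j\le\Lambda$ for the last phase $j$, so the itinerary proposed there ends by $C+\Lambda$. If it is followed, we are done. If it is rejected, then $\gamma\ell_j<C+\Lambda$, and the escape route ends by $\gamma\ell_j$.

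\item \emph{Case 2: phase $i$ is the first bad phase.}
Use the second run. From time $t_{i+1}$, the predictor sends the requests that arrive after $t_i$. Their blocks are appended behind whatever remains of the escape route.

Give each stop of the escape route a target time equal to its scheduled visiting time minus $\Lambda$. Its last stop $o$ then has target time $E-\Lambda$. By Lemma~\ref{lem:rest}, the inequalities of Lemma~\ref{lem:send}(a) extend to these stops. The server thus has lag $\Lambda$ at time $t_{i+1}$.

Consider any phase $j>i$ that starts with lag $\Lambda$. We have $\ell_j\ge t_j>\Lambda\ge Z/2$, and hence $\gamma\ell_j>C+\Lambda$. If the phase is long or last, its itinerary ends by $C+\Lambda$ according to ($*$), so the server follows it. Otherwise the server does not begin escaping in this phase. In both cases lag $\Lambda$ is preserved. In particular, the last itinerary is followed and ends by $C+\Lambda$.\qedhere
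\end{itemize}
\end{proof}

\section{Conclusion}

A constant number of untrusted bits per request brings the polynomial-time consistency for the OLTSP below $2$ at every robustness above $2.5$. At robustness $3$ it brings the consistency within $\varepsilon$ of the optimal value $1.5$.

We have no matching lower bound on the trade-off for robustness below $3$. In particular, we do not know whether consistency $1.5+\varepsilon$ and robustness $2.5$ can be attained together. It also remains open whether one bit per request suffices for our bounds, and whether they extend to the dial-a-ride problem, where a loaded server cannot change its plan at once.

\end{document}
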